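# Designing Data and Learning Rate Schedules Separately Costs a Worst-Case Factor of $(4/3+o(1))/\alpha$ in a Noisy Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2026) show that the best schedule for a fixed budget of mid-training (MT) data depends on the learning rate (LR) schedule. They conclude that the two should be designed together. Dependence alone, however, does not rule out tuning the two in turn until neither improves. We ask: *How much can such separate design lose?*

We answer this in their noisy quadratic model, with MT fraction $\alpha$ and no floor or monotonicity constraint on the LR. Consider pairs in which neither schedule can be improved alone, up to a tolerance that tends to zero. The worst ratio of their loss to the jointly optimal loss lies between $1/\alpha$ and $2.62/\alpha$, and equals $(4/3+o(1))/\alpha$ as $\alpha\to0$. The upper bounds hold for every data schedule that spends the budget, once its LR is tuned.

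Standard schedules also stall. For every finite spectrum without shared features, each two-stage data schedule is exactly optimal for its own optimal LR, and uniform mixing then wastes a factor $1/\alpha$ in training length. With shared features and power-law exponents in $(1,2)$, the same factor is lost asymptotically whenever one feature block has both exponents smaller than the other. Finally, every data schedule is the unique optimum for some strictly decreasing LR schedule.

## 1 Introduction

Continued training of a language model mixes abundant pretraining (PT) data with scarce mid-training (MT) data. A data schedule $\gamma(t)$ gives the MT share of the batch at time $t$, and an LR schedule $\eta(t)$ gives the step size. Wen et al. (2026) find that changing $\eta$ can reverse the ranking of data schedules. In their quadratic model, a constant LR favors placing all MT data last. Sufficiently strong linear decay favors a three-stage schedule, under power-law assumptions.

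These results optimize one schedule with the other held fixed. They leave open whether repeating such steps reaches a good pair, and they do not bound the gain from changing both schedules at once. This raises a question: *if neither schedule can be improved alone, how far can the pair be from the joint optimum?*

We study this question in the same model. MT data makes up a fraction $\alpha$ of training, and the LR may be any bounded nonnegative function. The *price of separate design* is the worst ratio between the loss of such a pair and the jointly optimal loss, allowing a tuning tolerance that tends to zero.

We first show that **the price of separate design is $(4/3+o(1))/\alpha$ as $\alpha\to0$.** For every $\alpha$, it lies between $1/\alpha$ and $2.62/\alpha$. The lower bounds use only nonincreasing LR schedules. The upper bounds need only that the LR is tuned. To leading order, optimizing the data schedule as well therefore gives no better guarantee than choosing it arbitrarily (Section 2.2).

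We then show that **a tuned LR schedule can lock in its data schedule.** Without shared features, we classify the pairs at which tuning stops, and they include every two-stage data schedule. In the power-law model with shared features, tuning can lose a factor $1/\alpha$ in training length over long horizons, under the exponent conditions of Section 2.3.

Finally, **every data schedule is the unique optimum for some strictly decreasing LR schedule.** The three-stage theorem of Wen et al. thus has no extension to general LR decay (Section 3).

## 2 Theoretical Analysis

### 2.1 Setup

**Training dynamics.** In the model of Wen et al. (2026), the MT and PT covariances are the diagonal matrices $H=\mathrm{diag}(H_0,H_1,0)$ and $G_{\rm PT}=\mathrm{diag}(H_0,0,H_2)$. Block $0$ holds the shared features and block $1$ the MT-specific features. With diagonal noise covariance $\Sigma$, training follows

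$$
d\theta_t=-\eta(t)\big(\gamma(t)H+(1-\gamma(t))G_{\rm PT}\big)\theta_t\,dt+\eta(t)\sqrt{h\Sigma}\,dB_t .
$$

Write $X(s)=\int_s^T\eta$ and $R(s)=\int_s^T\eta\gamma$. They show that the expected final MT loss $\frac12\mathbb E[\theta_T^\top H\theta_T]$ equals

$$
J(\gamma,\eta)=\underbrace{f_0(X(0))+\int_0^T\eta^2k_0(X)\,ds}_{J_0}+\underbrace{f_1(R(0))+\int_0^T\eta^2k_1(R)\,ds}_{J_1}.\tag{1}
$$

The $f_l$ terms are the bias and the integrals are the variance. An *instance* is one of their two specifications of these functions.

- **Finite spectrum.** Here $f_l(z)=\frac12\sum_i\lambda_i\theta_i(0)^2e^{-2\lambda_iz}$ and $k_l(z)=\frac h2\sum_i\lambda_i\nu_ie^{-2\lambda_iz}$. The sums run over block $l$, with eigenvalues $\lambda_i>0$ and noise variances $\nu_i>0$.
- **Power law.** Here $f_l(z)=B_l(K_l/2+z)^{-a_l}$ and $k_l(z)=V_l(g_l+z)^{-b_l}$, with positive constants, $1<a_l<2$ and $b_l>a_l$.

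We assume $f_1>0$. The shared block may be absent, in which case $J_0=0$.

**Schedules.** Fix $\alpha\in(0,1)$. A data schedule is a Borel function $\gamma:[0,T]\to[0,1]$ with $\int\gamma=\alpha T$. An LR schedule is a bounded nonnegative Borel function. Schedules equal almost everywhere are identified. Let $J^*(T)$ be the infimum of $J$ over all pairs with horizon $T$ and MT fraction $\alpha$.

A Two-Stage (TS) schedule jumps once from $0$ to a ratio $\gamma_{\rm end}\in[\alpha,1]$. The case $\gamma_{\rm end}=\alpha$ is uniform mixing. A Zero-then-Linear (ZL) schedule replaces the jump by a linear ramp.

**Separate design.** A pair $(\gamma,\eta)$ is *$\varepsilon$-separately optimal* if, for all schedules $\gamma'$ and $\eta'$,

$$
J(\gamma,\eta)\le(1+\varepsilon)\min\{J(\gamma',\eta),\,J(\gamma,\eta')\}.
$$

For $\varepsilon=0$ we call it *separately optimal*. A procedure that changes one schedule at a time and accepts only improvements cannot leave a separately optimal pair, even with exact global searches. The price of separate design is

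$$
\Pi(\alpha)=\lim_{\varepsilon\downarrow0}\ \sup\ \frac{J(\gamma,\eta)}{J^*(T)},
$$

where the supremum is over instances, horizons and $\varepsilon$-separately optimal pairs.

### 2.2 The Price of Separate Design Is of Order $1/\alpha$

**Theorem 2.1 (Informal).** *In the setting of Section 2.1,*

$$
\frac1\alpha\le\Pi(\alpha)\le\frac{3+\sqrt5}{2\alpha}\quad\text{for all }\alpha\in(0,1),\qquad\lim_{\alpha\to0}\alpha\,\Pi(\alpha)=\frac43 .
$$

*The upper bounds hold for every data schedule with a tuned LR.*

Appendix B gives the formal statements of all our theorems.

**Interpretation of Theorem 2.1.** The upper bound imitates a nearly optimal run using the batches of an arbitrary data schedule. Imitating a step in less time multiplies its contribution to the variance.

Suppose a fraction $\vartheta$ of the MT budget lies in concentrated batches and the rest is diluted. The concentrated batches may be few. They imitate MT steps cheaply, but PT steps at a cost of up to $1/(\alpha\vartheta)$. The diluted batches are plentiful. They imitate PT steps cheaply, but MT steps at a cost of up to $1/(\alpha(1-\vartheta)^2)$.

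However the variance is divided between PT and MT steps, the better option loses at most about

$$
\frac{1}{\alpha\,(\vartheta+(1-\vartheta)^2)}\le\frac{4}{3\alpha}.
$$

The matching example has three features and $\vartheta=1/2$. One slow MT-specific feature makes the concentrated batches just valuable enough that tuning the data schedule gains almost nothing.

### 2.3 A Tuned LR Schedule Can Lock In Its Data Schedule

**Theorem 2.2 (Informal).**

1. ***No shared features.*** *Take any finite spectrum, or a power law with $b_1<2$. A data schedule with an optimal LR is separately optimal if and only if it takes at most one value in $(0,1)$. Every TS schedule qualifies and no ZL schedule does. Uniform mixing has loss exactly $J^*(\alpha T)$.*
2. ***Shared features.*** *Take a power law with $1<a_l<b_l<2$, where one block has both exponents smaller than the other. As $T\to\infty$, there is an $o(1)$-separately optimal pair with loss $(1+o(1))J^*(\alpha T)$. For a nonempty open set of exponents, it is exactly separately optimal for all large $T$.*

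**Interpretation of Theorem 2.2.** A loss of $J^*(\alpha T)$ means that a jointly designed run does as well with an $\alpha$ fraction of both the compute and the MT tokens. For a 10% MT budget, this is a factor of ten.

**Dilution confirms itself.** With a tuned LR, the MT-specific loss depends on the data schedule only through $\int\gamma^2$, so concentrated data is better. But the tuned LR makes the marginal value of MT data proportional to $\gamma(t)$. Under uniform mixing this value is constant, and no reallocation of data helps.

**Early exhaustion also confirms itself.** Once MT data runs out, nothing removes noise from the MT-specific features. The tuned LR then falls almost to zero, which wastes the remaining PT steps. Late MT data has little value at such a small LR, so the data schedule has no reason to move.

## 3 Additional Results: Every Data Schedule Can Be Optimal

**Theorem 3.1 (Informal).** *Fix any instance, horizon, MT fraction and initial LR. Every data schedule is the unique optimum for some strictly decreasing LR schedule with that initial value.*

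**Interpretation of Theorem 3.1.** The marginal value of MT data is the LR times a factor that grows as noise accumulates. A suitable decay cancels this growth exactly. Knowing the spectrum and knowing that the LR decays therefore excludes no data schedule, including decreasing and oscillating ones.

## 4 Conclusion

In the noisy quadratic model, the worst-case gain of joint over separate design is $(4/3+o(1))/\alpha$ as $\alpha\to0$. Three questions remain. 1) Our example for the constant $4/3$ has an arbitrarily small positive tolerance. For exactly separately optimal pairs, we prove only the lower bound $1/\alpha$. 2) Our upper bounds use LR schedules that may vanish and rise again, so monotone classes may have a different price. 3) The model's gradient noise does not depend on the mixture, and we have not tested whether lock-in occurs in language models.

## A Related Works

**Data schedules and their coupling with optimization.** Kotha and Liang (2026) find that replaying PT data can improve target loss. Luo et al. (2025) show that LR decay reduces the benefit of curricula. They argue that settings tuned for uniform ordering have hidden this benefit, and Theorem 2.2 gives an exact form of that argument.

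The closest theoretical precedent is Zhu et al. (2026), who jointly schedule label quality and batch size. Their Corollary 4.2 shows that all placements of clean data tie under the noise-limited optimal batch-size schedule. The constant marginal value behind our uniform-mixing example is analogous. Their loss is affine in the data schedule, which changes only the noise level. Here the data schedule also controls which features are learned. To our knowledge, the worst-case price of separate design has not been determined before in either model.

**Optimal learning rate schedules.** Li et al. (2026) and Bordelon and Mori (2026) derive optimal LR schedules for a single data distribution. Lemma C.2 is that variational calculation with a change of clock. The final LR stage in Appendix E is the scalar gain of Kalman and Bucy (1961).

**Coordinatewise optima.** It is classical that such optima need not be global (Gorski et al., 2007). Our $\Pi$ is a price of anarchy in the sense of Koutsoupias and Papadimitriou (1999). The inequality $\vartheta+(1-\vartheta)^2\ge3/4$ also gives the constant $4/3$ in selfish routing (Roughgarden and Tardos, 2002).

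**Comparison with Wen et al. (2026).** The model, formula (1) and the marginal value in Lemma C.1 are theirs. Their Theorem 3.1 optimizes the data schedule under constant or linear LR. Their Theorem 3.2 optimizes the decay duration for one data schedule and a positive LR floor. We allow all schedules and bound, from both sides, the gap that such one-schedule optimizations can leave.

## B Formal Statements of Theoretical Results

Theorem 2.1 follows from Theorems B.1–B.3. Theorem 2.2 consists of Theorems B.3 and B.4, and Theorem 3.1 is Theorem B.5. Define

$$
Q_l(Y)=\int_0^Y\sqrt{k_l(y)}\,dy,\qquad U_l(G)=\inf_{Y\ge0}\Big\{f_l(Y)+\frac{Q_l(Y)^2}{G}\Big\},\qquad C_0=\frac{3+\sqrt5}2 .
$$

**Theorem B.1 (Upper bounds).** *For every instance and data schedule $\gamma$,*

$$
\inf_\eta J(\gamma,\eta)\le\min\Big\{J^*(\alpha T/C_0),\ \frac{C_0}{\alpha}J^*(T)\Big\}.
$$

*If $\xi=\alpha^{1/4}<1/8$, then also*

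$$
\inf_\eta J(\gamma,\eta)\le\frac1\alpha\Big(\frac1{3/4-6\xi}+\xi\Big)J^*(T).
$$

**Theorem B.2 (Matching example).** *There is an absolute constant $C$ with the following property. For every sufficiently small $\alpha$ and every $\varepsilon>0$, some instance with one shared and two MT-specific features has an $\varepsilon$-separately optimal pair $(\gamma,\eta)$ and another pair $(\tilde\gamma,\tilde\eta)$ such that*

$$
J(\gamma,\eta)\ge\frac{4/3-C\sqrt\alpha}{\alpha}\,J(\tilde\gamma,\tilde\eta).
$$

*Both LR schedules are nonincreasing.*

**Theorem B.3 (Classification without shared features).** *Suppose $J_0=0$, and the spectrum is finite or a power law with $b_1<2$.*

1. *For every $\gamma$, $\min_\eta J(\gamma,\eta)=U_1(\int\gamma^2)$. Moreover, $J^*(T)=U_1(\alpha T)$.*
2. *Let $\eta$ minimize $J(\gamma,\cdot)$. Then $(\gamma,\eta)$ is separately optimal if and only if $\gamma\in\{0,c,1\}$ a.e. for some $c\in(0,1)$.*
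3. *A TS schedule with an optimal LR has loss $J^*(\gamma_{\rm end}T)$. For uniform mixing this LR is strictly decreasing, and $J/J^*(T)$ can be arbitrarily close to $1/\alpha$.*

**Theorem B.4 (Power laws with shared features).** *Fix $\alpha$ and a power-law instance with both blocks present and $1<a_l<b_l<2$. Put $s_l=a_l/(2+a_l-b_l)$ and let $T\to\infty$.*

1. *Suppose $a_1<a_0$ and $b_1<b_0$. Let $\gamma\equiv\alpha$ and let $\eta$ minimize $J_1(\gamma,\cdot)$. Then $\gamma$ is optimal for $\eta$, the pair is $o(1)$-separately optimal, and $J/J^*(T)\to\alpha^{-s_1}$.*
2. *Suppose $a_0<a_1$ and $b_0<b_1$. Let $\gamma=\mathbf 1_{[0,\alpha T]}$. A minimizer $\eta$ of $J(\gamma,\cdot)$ exists, any such pair is $o(1)$-separately optimal, and $J/J^*(T)\to\alpha^{-s_0}$. The pair is separately optimal for all large $T$ if*

$$
\max\{a_1-a_0,\ b_1-b_0\}<\sigma:=\frac{(b_0-1)(2-b_0)}{2+b_0}.\tag{2}
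$$

*In both cases $J=(1+o(1))J^*(\alpha T)$, and $\eta$ is nonincreasing for large $T$.*

**Theorem B.5 (Every data schedule is optimal).** *For every instance, data schedule $\gamma$ and $\eta_{\max}>0$, there is a positive, strictly decreasing $C^1$ schedule $\eta$ with $\eta(0)=\eta_{\max}$ such that $\gamma$ is the unique minimizer of $J(\cdot,\eta)$.*

## C Auxiliary Lemmas

In every instance, $f_l$ and $k_l$ are smooth, nonnegative and nonincreasing. The functions $f_1$ and $k_1$ have negative derivatives and are strictly convex. For a pair $(\gamma,\eta)$, the marginal value of MT data is

$$
M(t)=\eta(t)p(t),\qquad p(t)=|f_1'(R(0))|+\int_0^t\eta^2|k_1'(R)|\,ds .
$$

**Lemma C.1.** *For every data schedule $\gamma'$ and every $\kappa\in\mathbb R$,*

$$
J(\gamma,\eta)-J(\gamma',\eta)\le\int_0^T\big[(M-\kappa)_+(1-\gamma)+(\kappa-M)_+\gamma\big]dt .
$$

*The inequality is strict if $\eta>0$ and $\gamma'\neq\gamma$. If $\gamma$ minimizes $J(\cdot,\eta)$, then $M$ is a.e. constant on $\{0<\gamma<1\}$.*

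*Proof.* The tangent inequalities for $f_1$ and $k_1$, followed by Fubini's theorem, bound the left side by $\int M(\gamma'-\gamma)$. The budgets agree, so this equals $\int(M-\kappa)(\gamma'-\gamma)$. Now use $0\le\gamma'\le1$.

If $\eta>0$ and $\gamma'\ne\gamma$, the two functions $R$ differ on an interval. The tangent inequality for $k_1$ is strict there.

For the last claim, the derivative of $J$ in a direction $v$ is $-\int Mv$. If $M$ were not constant on $\{0<\gamma<1\}$, moving a little mass toward larger $M$ within some set $\{\delta<\gamma<1-\delta\}$ would lower $J$. ∎

**Lemma C.2.** *If $\int_t^T\gamma^2>0$, then*

$$
\int_t^T\eta^2k_1(R)\,ds\ge\frac{Q_1(R(t))^2}{\int_t^T\gamma^2}.\tag{3}
$$

*Put $G=\int_0^T\gamma^2$. For $t=0$ and a prescribed $R(0)=Y$, equality holds exactly for*

$$
\eta=\frac{q\gamma}{\sqrt{k_1(R)}},\qquad Q_1(R(s))=q\int_s^T\gamma^2,\qquad q=\frac{Q_1(Y)}G .\tag{4}
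$$

*Hence $\inf_\eta J_1(\gamma,\eta)=U_1(G)$.*

*Proof.* We have $Q_1(R(t))=\int_t^T\gamma\cdot\eta\sqrt{k_1(R)}\,ds$. Apply Cauchy–Schwarz and its equality case. Conversely, differentiating the middle equation in (4) gives $R'=-\eta\gamma$, so (4) defines a valid schedule. ∎

This proof works for any positive continuous kernel. In particular, it applies to the shared block with $\gamma$ replaced by $1$. We will use two evaluations of $U$.

For $f(z)=e^{-2z}/t_0$ and $k(z)=e^{-2z}$, substituting $x=e^{-Y}$ gives

$$
U(G)=\min_{0<x\le1}\Big\{\frac{x^2}{t_0}+\frac{(1-x)^2}G\Big\}=\frac1{t_0+G}.\tag{5}
$$

For a power law with $b_l<2$, both $f_l(Y)Y^{a_l}$ and $Q_l(Y)^2Y^{b_l-2}$ tend to positive constants. Rescaling $Y$ shows that, as $G\to\infty$,

$$
U_l(G)\sim c_lG^{-s_l}\text{ with }c_l>0,\qquad\text{and every minimizer has }Y\asymp G^{1/(2+a_l-b_l)}.\tag{6}
$$

**Lemma C.3.** *For a finite spectrum or a power law with $b_1<2$, the function $J_1(\gamma,\cdot)$ has a minimizer. Every minimizer has the form (4) with $q>0$ and satisfies $M=2q^2\gamma$.*

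*Proof.* The objective defining $U_1(G)$ has derivative $f_1'(Y)+2Q_1(Y)\sqrt{k_1(Y)}/G$. This is negative at $0$. It is positive for large $Y$, because $|f_1'|=o(\sqrt{k_1})$ in both cases. So minimizers exist and are interior, and they satisfy $|f_1'(Y)|=2q\sqrt{k_1(Y)}$.

Along (4), the derivative of $2q\sqrt{k_1(R(t))}$ is $\eta^2|k_1'(R)|=p'(t)$. The two functions agree at $t=0$. Thus $p=2q\sqrt{k_1(R)}$ and $M=\eta p=2q^2\gamma$. ∎

## D Proof of Theorem B.1

### D.1 Imitating One Run with Another

Let $(\tilde\gamma,\zeta)$ be a pair with horizon $S$. Denote its cumulative LRs by $\tilde X,\tilde R$, its total bias by $\tilde b$, and its variance density by

$$
w=\zeta^2\big(k_0(\tilde X)+k_1(\tilde R)\big).
$$

We may assume that $\tilde\gamma$ is a step function. Indeed, averaging over dyadic intervals preserves the budget and converges in $L^1$. Then $\tilde R$ converges uniformly, so the loss converges.

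**Lemma D.1.** *Let $m>0$ be a step function on $[0,S]$ and let $E\subseteq\{\gamma>0\}$ be Borel. At least one of the following holds.*

- *Success: some $\eta$ satisfies $J(\gamma,\eta)\le\tilde b+\int_0^Smw$.*
- *Failure: $E=E_1\cup E_2$, where $|E_1|<I_1:=\int_0^S1/m$ and $\int_{E_2}\gamma^2\le I_2:=\int_0^S\tilde\gamma^2/m$.*

*Proof.* Define a clock by $\psi(0)=0$ and

$$
\psi'=\mathbf 1_E\,m(\psi)\,c^2,\qquad c=\min\{1,\gamma/\tilde\gamma(\psi)\},
$$

with $c=1$ where $\tilde\gamma(\psi)=0$. Stop the clock when it reaches $S$. On each interval where $m$ and $\tilde\gamma$ are constant, the right side does not depend on $\psi$. Finitely many integrations therefore define a nondecreasing Lipschitz $\psi$.

Suppose $\psi(T)=S$. Set $\eta=\mathbf 1_E\,m(\psi)\,c\,\zeta(\psi)$ until the clock stops, and $\eta=0$ afterwards. Since $c\le1$ and $\gamma\ge c\tilde\gamma(\psi)$,

$$
\eta\ge\zeta(\psi)\psi',\qquad\eta\gamma\ge\zeta(\psi)\tilde\gamma(\psi)\psi',\qquad\eta^2=m(\psi)\zeta(\psi)^2\psi'.
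$$

The first two relations give $X\ge\tilde X\circ\psi$ and $R\ge\tilde R\circ\psi$. Monotonicity of $f_l,k_l$ and a change of variables then give success.

Suppose $\psi(T)<S$. Let $E_1=E\cap\{\gamma\ge\tilde\gamma(\psi)\}$ and $E_2=E\setminus E_1$. On $E_1$ we have $1=\psi'/m(\psi)$. On $E_2$ we have $\gamma^2=\tilde\gamma(\psi)^2\psi'/m(\psi)$. Integrating gives failure. ∎

### D.2 The Bounds for All Budgets

Take $E=\{\gamma>0\}$, with either $(S,m)=(\alpha T/C_0,1)$ or $(S,m)=(T,C_0/\alpha)$. Since $\int\tilde\gamma^2\le\alpha S$, both choices give $I_1=\alpha T/C_0$ and $I_2\le\alpha^2T/C_0$. By Cauchy–Schwarz, failure would imply

$$
\alpha T=\int_E\gamma<I_1+\sqrt{TI_2}\le\alpha T\big(C_0^{-1}+C_0^{-1/2}\big)=\alpha T .
$$

So both choices succeed. Taking the infimum over $(\tilde\gamma,\zeta)$ proves the first claim.

### D.3 The Constant $4/3$

Let $S=T$, $\delta=\xi^2=\sqrt\alpha$ and $K=(3/4-6\xi)^{-1}$. Split $[0,T]$ into $\mathcal A=\{\tilde\gamma\le\delta\}$ and $\mathcal B=\{\tilde\gamma>\delta\}$. The budget gives

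$$
|\mathcal B|\le\delta T,\qquad\int_{\mathcal A}\tilde\gamma^2\le\delta\alpha T,\qquad\int_0^T\tilde\gamma^2\le\alpha T .
$$

Define $\vartheta\in[0,1]$ by $\int_{\{\gamma\ge\delta\}}\gamma=\vartheta\alpha T$. Fix $r\in(0,1)$. We apply Lemma D.1 twice, each time with $m\ge\xi/\alpha$.

**Concentrated batches.** Take $E=\{\gamma\ge\delta\}$, with $m=K/(\alpha(1-r))$ on $\mathcal A$ and $m=\xi/\alpha$ on $\mathcal B$. Then

$$
I_1\le\alpha T\Big(\frac{1-r}K+\xi\Big),\qquad I_2\le\frac{\alpha^2T}\xi .
$$

On $E$ we have $\gamma\le\gamma^2/\delta$. Failure thus implies $\vartheta\alpha T\le I_1+I_2/\delta$, and so

$$
\vartheta\le\frac{1-r}K+2\xi .\tag{7}
$$

**Diluted batches.** Take $E=\{0<\gamma<\delta\}$, with $m=\xi/\alpha$ on $\mathcal A$ and $m=K/(\alpha r)$ on $\mathcal B$. Then

$$
I_1\le\frac{\alpha T}\xi,\qquad I_2\le\alpha^2T\Big(\xi+\frac rK\Big).
$$

Failure implies $(1-\vartheta)\alpha T\le\delta I_1+\sqrt{TI_2}$, so $1-\vartheta\le\xi+\sqrt{\xi+r/K}$. Since $x^2\le(x-\xi)_+^2+2\xi$ on $[0,1]$,

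$$
(1-\vartheta)^2\le\frac rK+3\xi .\tag{8}
$$

If both attempts failed, (7) and (8) would give

$$
\frac34\le\vartheta+(1-\vartheta)^2\le\frac1K+5\xi=\frac34-\xi .
$$

So one attempt succeeds for every $r$.

Let $W_{\mathcal A}$ and $W_{\mathcal B}$ be the integrals of $w$ over the two sets, and let $W$ be their sum. For $s>0$, choose $r=(W_{\mathcal B}+s)/(W+2s)$. Then $W_{\mathcal A}/(1-r)$ and $W_{\mathcal B}/r$ are both at most $W+2s$. Either success gives

$$
\inf_\eta J(\gamma,\eta)\le\tilde b+\frac{K+\xi}{\alpha}(W+2s).
$$

Let $s\to0$ and take the infimum over $(\tilde\gamma,\zeta)$. ∎

## E Proof of Theorem B.2

Set $T=1$ and

$$
t_0=\alpha^2,\qquad\ell=\frac\alpha2,\qquad c=\frac{\ell}{1-\ell},\qquad\beta=\frac\alpha2(1+2\sqrt\alpha).
$$

Let $\gamma=1$ on $[0,\ell]$ and $\gamma=c$ on $(\ell,1]$, so that $\int\gamma=\alpha$. For a large eigenvalue $\Lambda$, take

$$
f_0=0,\qquad k_0(z)=e^{-2z},\qquad f_1(z)=\frac{e^{-2z}}{t_0},\qquad k_1(z)=\beta\Lambda^2e^{-2\Lambda z}.
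$$

The slow MT-specific feature is noiseless for now, and Step 5 restores its noise. For any pair, $J=u(1)+w(1)+v(1)$, where

$$
u'=-2\eta u+\eta^2,\qquad w'=-2\eta\gamma w,\qquad v'=-2\Lambda\eta\gamma v+\beta\Lambda^2\eta^2,
$$

with $u(0)=v(0)=0$ and $w(0)=1/t_0$.

Put $G(t)=\int_t^1\gamma^2$, $g=G(\ell)=\ell^2/(1-\ell)$ and $D=\ell+g+t_0$. For $t\le\ell$ we have $(t+t_0)+G(t)=D$. Cauchy–Schwarz then gives

$$
\Psi(t):=\frac1{t+t_0}+\frac\beta{G(t)}\ge\Psi_*:=\frac{(1+\sqrt\beta)^2}{D}=\frac2\alpha\big(1+\sqrt{2\alpha}+O(\alpha)\big).
$$

Define $\tau$ by $\tau+t_0=D/(1+\sqrt\beta)$. For all sufficiently small $\alpha$,

$$
0<\tau<\ell,\qquad\Psi_*<\min\Big\{\frac\beta g,\frac1{t_0}\Big\},\qquad\frac{t_0}{\tau+t_0}>c .\tag{9}
$$

For the first inequality, $\tau\sim\alpha/2$, and $D-\tau-t_0\asymp\alpha^{3/2}$ exceeds $g\asymp\alpha^2$. For the second, $\beta/g=\frac2\alpha(1+2\sqrt\alpha+O(\alpha))$. The two sides of the third are asymptotic to $2\alpha$ and $\alpha/2$.

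It follows that $G(\tau)=\sqrt\beta(\tau+t_0)$ and $\Psi(\tau)=\Psi_*$. From now on $\alpha$ is fixed, and limits are taken as $\Lambda\to\infty$.

**Step 1: Every LR schedule $\eta'$ has $J(\gamma,\eta')\ge(1-o(1))\Psi_*$, uniformly.** Let $\delta=\Lambda^{-1/2}$. If $\int_0^1\eta'<\delta$, then $w(1)\ge e^{-2\delta}/t_0$, and (9) gives the claim.

Otherwise choose $t$ with $\int_t^1\eta'=\delta$. Then $R(t)\ge c\delta$, so (3) gives

$$
v(1)\ge\frac{\beta\,(1-e^{-c\sqrt\Lambda})^2}{G(t)} .
$$

If $t\ge\ell$, then $G(t)\le g$, and (9) again gives the claim.

If $t<\ell$, then $\gamma=1$ on $[0,t]$. Lemma C.2 and (5), applied with horizon $t$, give $u(t)+w(t)\ge1/(t+t_0)$. Afterwards $u+w$ retains at least a fraction $e^{-2\delta}$ of this value. Hence $J\ge(1-o(1))\Psi(t)\ge(1-o(1))\Psi_*$.

**Step 2: A nonincreasing LR schedule approaches $\Psi_*$.** With $t_1=t_0$, define

$$
\eta(t)=\frac1{t+t_1}\quad(t\le\tau),\qquad\eta(t)=\frac{\gamma(t)v(t)}{\beta\Lambda}\quad(t>\tau).\tag{10}
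$$

Since $\gamma=1$ on a left neighborhood of $\tau$, Laplace's method gives

$$
v(\tau)=\beta\Lambda^2\int_0^\tau\eta(s)^2e^{-2\Lambda\int_s^\tau\eta\gamma}\,ds=\big(\tfrac12+o(1)\big)\beta\Lambda\eta(\tau).
$$

For $t>\tau$ we have $v'=-\gamma^2v^2/\beta$, that is,

$$
\frac1{v(t)}=\frac1{v(\tau)}+\frac1\beta\int_\tau^t\gamma^2 .
$$

So $\eta$ drops at $\tau$ for large $\Lambda$. It is nonincreasing afterwards because $\gamma$ and $v$ are.

As $\gamma$ is bounded below on $(\tau,1]$, we also have $\eta(t)=O\big(1/(1+\Lambda(t-\tau))\big)$ there. Thus $\int_\tau^1\eta\to0$ and $\int_\tau^1\eta^2\to0$. On $[0,\tau]$ we have $((t+t_1)^2u)'=1$, and therefore

$$
u(1)\to\frac{\tau}{(\tau+t_1)^2},\qquad w(1)\to w(\tau),\qquad v(1)\to\frac\beta{\int_\tau^1\gamma^2}.\tag{11}
$$

Here $w(\tau)=t_0/(\tau+t_0)^2$, so $J(\gamma,\eta)\to\Psi(\tau)=\Psi_*$.

**Step 3: Changing the data schedule gains $o(1)$.** In this instance,

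$$
M(t)=2w(1)\eta(t)+2\Lambda\eta(t)v(t)e^{-2\Lambda R(t)}.
$$

For $t>\tau$ we have $\Lambda\eta\gamma=-v'/v$, so $e^{-\Lambda R(t)}=v(1)/v(t)$. The second term then equals $2\gamma(t)v(1)^2/\beta$. Choose

$$
\kappa=\frac{2c\,v(1)^2}{\beta}\longrightarrow\frac{2c}{(\tau+t_0)^2}.
$$

We compare $M$ with $\kappa$ on three intervals.

- On $[0,\tau]$, $M\ge2w(1)/(\tau+t_0)\to2t_0/(\tau+t_0)^3$. By (9), this exceeds $\kappa$ for large $\Lambda$.
- On $(\tau,\ell]$, $M\ge\kappa$ because $\gamma=1$.
- On $(\ell,1]$, $M=\kappa+2w(1)\eta$.

Since $\gamma=1$ on $[0,\ell]$, Lemma C.1 bounds the gain by $2w(1)\int_\ell^1\eta\to0$. With Steps 1 and 2, this makes $(\gamma,\eta)$ an $o(1)$-separately optimal pair.

**Step 4: Another pair has loss close to $3/2$ or less.** Let $\tilde\gamma$ be the indicator of $[0,\alpha^2]\cup[1-\alpha+\alpha^2,1]$. Define $\tilde\eta$ by (10), using $\tilde\gamma$, switching time $\tilde\tau=1-\alpha+2\alpha^2$, and $t_1=\alpha^4$.

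Since $\tilde\gamma=1$ from before $\tilde\tau$ to the end, the argument of Step 2 applies. So $\tilde\eta$ is nonincreasing and (11) holds for this pair. The initial MT block gives

$$
w(\tilde\tau)\le\frac1{t_0}\Big(\frac{\alpha^4}{\alpha^2+\alpha^4}\Big)^2\le\alpha^2 .
$$

Consequently,

$$
\limsup_{\Lambda\to\infty}J(\tilde\gamma,\tilde\eta)\le\frac1{1-\alpha}+\alpha^2+\frac{\beta}{\alpha-2\alpha^2}=\frac32+O(\sqrt\alpha).
$$

Since $\Psi_*\ge2/\alpha$ for small $\alpha$, the claimed ratio follows for large $\Lambda$.

**Step 5: All noise variances can be positive.** Add $\Lambda^{-1}e^{-2z}$ to $k_1$. This does not decrease any value of $J$. It increases $J(\gamma,\eta)$ and $J(\tilde\gamma,\tilde\eta)$ by $O(1/\Lambda)$, because both LRs are bounded uniformly in $\Lambda$. All conclusions persist. ∎

The large LRs here come from normalizing $T=1$. Stretching time by any factor, dividing $\eta$ by it, and multiplying $k_l$ by it leaves (1) unchanged.

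## F Proof of Theorem B.3

Lemmas C.2 and C.3 give $\min_\eta J=U_1(\int\gamma^2)$. The function $U_1$ is nonincreasing, and $\int\gamma^2\le\alpha T$ with equality for schedules valued in $\{0,1\}$. Hence $J^*(T)=U_1(\alpha T)$. By (4), placing all MT data first attains this value with a nonincreasing LR.

At an optimal LR, Lemma C.3 gives $M=2q^2\gamma$. If $\gamma\in\{0,c,1\}$, the bound in Lemma C.1 vanishes for $\kappa=2q^2c$, so $\gamma$ is optimal. Conversely, if $\gamma$ is optimal, then $M$ is constant on $\{0<\gamma<1\}$, and so is $\gamma$.

A TS schedule has $\int\gamma^2=\gamma_{\rm end}\alpha T$, so its loss is $J^*(\gamma_{\rm end}T)$. For $\gamma\equiv\alpha$, the function $R$ is strictly decreasing, and hence so is the LR in (4). For the single eigenvalue in (5), uniform mixing has

$$
\frac{J}{J^*(T)}=\frac{t_0+\alpha T}{t_0+\alpha^2T}\longrightarrow\frac1\alpha\qquad(t_0\to0).\qquad∎
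$$

## G Proof of Theorem B.4

Implicit constants may depend on the instance and on $\alpha$, but not on $T$.

### G.1 The MT-Specific Block Has Smaller Exponents

Take any data schedule, so that $G=\int\gamma^2\ge\alpha^2T$, and let $\eta$ minimize $J_1$. By (6), $Y=R(0)\to\infty$. Using $X\ge R$ and (4),

$$
J_0\le f_0(Y)+q\int_0^Y\frac{k_0(y)}{\sqrt{k_1(y)}}\,dy=o\big(f_1(Y)+qQ_1(Y)\big)=o(J_1).
$$

The middle step uses $f_0/f_1\to0$, $k_0/k_1\to0$ and $Q_1(Y)\to\infty$.

Thus $J=(1+o(1))U_1(G)$, while every LR has loss at least $U_1(G)$. In particular, $J^*(T)\sim U_1(\alpha T)$.

For $\gamma\equiv\alpha$ we have $G=\alpha^2T$. As in Appendix F, $\eta$ is decreasing and $M$ is constant, so $\gamma$ is optimal for $\eta$. The remaining claims follow from (6).

### G.2 The Shared Block Has Smaller Exponents

Put $N=\alpha T$, $L=T^{1/(2+a_0-b_0)}$ and $D=L^{1-b_0/2}$. Then $U_0(N)\asymp L^{-a_0}=D^2/T$.

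**Step 1: $J^*(T)\sim U_0(T)$.** Lemma C.2 gives $J\ge J_0\ge U_0(T)$. For the reverse bound, use an LR that minimizes $J_0$ and place all MT data last.

By (4), $Q_0(X(T-N))=\alpha Q_0(X(0))$, so $X(T-N)\asymp X(0)\asymp L$. Hence $R(s)=\min\{X(s),X(T-N)\}\gtrsim X(s)$. The computation in G.1, with the blocks exchanged, gives $J_1=o(J_0)$.

**Step 2: The optimal loss for $\gamma=\mathbf 1_{[0,N]}$.** Write $Y=\int_0^N\eta$, $Z=\int_N^T\eta$ and $\mathcal K(y)=k_0(Z+y)+k_1(y)$. Apply Lemma C.2 to each stage. The least loss for given $(Y,Z)$ is

$$
F(Y,Z)=f_0(Y+Z)+f_1(Y)+\frac{P^2}N+\frac{S^2}{T-N},
$$

where

$$
P=\int_0^Y\sqrt{\mathcal K(y)}\,dy,\qquad S=\int_0^Z\sqrt{k_0(x)+k_1(0)}\,dx .
$$

Since $P\ge Q_1(Y)$ and $S\asymp Z$, the function $F$ is coercive and has a minimizer. With $q=P/N$ and $\bar q=S/(T-N)$, every optimal LR has the form

$$
\eta=\frac q{\sqrt{\mathcal K(R)}}\ \text{ on }[0,N],\qquad\eta=\frac{\bar q}{\sqrt{k_0(X)+k_1(0)}}\ \text{ on }(N,T].\tag{12}
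$$

Taking $Z=0$ and the minimizing $Y$ for $U_0(N)$ shows $\min F\le(1+o(1))U_0(N)$. At a minimizer, therefore, $Z\lesssim D=o(L)$, $P\lesssim D$ and $Y+Z\gtrsim L$.

We also have $P\ge Q_0(Y+Z)-Q_0(Z)$ and $Q_0(Z)=o(D)$. It follows that $Y\asymp L$, $P\asymp D$ and $q\asymp D/T$. Applying (3) to the shared block on $[0,N]$ gives

$$
J_0\ge f_0(Y+Z)+\frac{\big(Q_0(Y+Z)-Q_0(Z)\big)^2}N\ge(1-o(1))U_0(N).
$$

So $J\sim J_0\sim U_0(\alpha T)$. As $J_0$ does not depend on $\gamma$, the pair is $o(1)$-separately optimal. Step 1 and (6) give the stated ratios.

**Step 3: The LR collapses after MT data ends.** If $Z=0$, then $\bar q=0$. If $Z>0$, the equation $\partial_ZF=0$ reads

$$
2\bar q\sqrt{k_0(Z)+k_1(0)}=|f_0'(Y+Z)|+q\int_0^Y\frac{|k_0'(Z+y)|}{\sqrt{\mathcal K(y)}}\,dy .
$$

The integral is at most $2\sqrt{k_0(Z)}$, and $|f_0'(Y+Z)|\asymp qL^{-b_0/2}$. Thus $\rho:=\bar q/q\lesssim Z^{-b_0/2}$. Since also $\rho\asymp Z/D$, in either case

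$$
Z\lesssim D^{2/(2+b_0)},\qquad\rho\lesssim D^{-b_0/(2+b_0)}.\tag{13}
$$

In particular, $\bar q<q$ for large $T$, so the schedule (12) is nonincreasing.

**Step 4: The data schedule is exactly optimal under (2).** We have $p(N)\le|f_1'(Y)|+2q\sqrt{k_1(0)}\lesssim q$. On $(N,T]$ we have $\eta\asymp\bar q$, and $\bar qT\asymp Z$. By (13) and $2(b_0-1)<b_0$,

$$
\sup_{t>N}M(t)\lesssim\bar q\,(q+\bar q^2T)\asymp q^2(\rho+\rho^2Z)\lesssim q^2D^{-2(b_0-1)/(2+b_0)}=q^2L^{-\sigma}.
$$

Now let $t\le N$ and $y=R(t)$. Then

$$
M(t)=\frac q{\sqrt{\mathcal K(y)}}\Big(|f_1'(Y)|+q\int_y^Y\frac{|k_1'|}{\sqrt{\mathcal K}}\Big).
$$

Put $\delta_a=a_1-a_0$ and $\delta_b=b_1-b_0$. On $[0,Y]$ we have $\mathcal K\lesssim L^{\delta_b}k_1$. Also $|f_1'(Y)|\asymp qL^{\delta_b/2-\delta_a}\sqrt{k_1(Y)}$. With $\omega=\sqrt{k_1(Y)/k_1(y)}\in(0,1]$, these give

$$
M(t)\gtrsim q^2\big(\omega L^{-\delta_a}+(1-\omega)L^{-\delta_b}\big)\ge q^2L^{-\max\{\delta_a,\delta_b\}}.
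$$

Under (2), $\sup_{t>N}M=o(\inf_{t\le N}M)$. For large $T$, choose $\kappa$ between these two values. The bound in Lemma C.1 then vanishes. ∎

## H Proof of Theorem B.5

For $Y\ge0$, put $\kappa_Y=\eta_{\max}|f_1'(Y)|$ and solve

$$
r'=-\gamma\eta,\qquad\eta'=-\frac{\eta^4\,|k_1'(r_+)|}{\kappa_Y},\qquad r(0)=Y,\quad\eta(0)=\eta_{\max}.
$$

The right side is measurable in $t$ and locally Lipschitz in $(r,\eta,Y)$. Moreover, $(\eta^{-3})'=3|k_1'(r_+)|/\kappa_Y$ is positive and bounded. So the solution exists on $[0,T]$ and depends continuously on $Y$. The function $\eta$ is positive, $C^1$ and strictly decreasing.

We have $r(T)<0$ for $Y=0$, and $r(T)>0$ for $Y>\eta_{\max}\alpha T$. Choose $Y$ with $r(T)=0$. Then $r(s)=\int_s^T\eta\gamma=R(s)$.

The function $\kappa_Y/\eta$ starts at $|f_1'(R(0))|$ and has derivative $\eta^2|k_1'(R)|$, so it equals $p$. Hence $M\equiv\kappa_Y$. The strict form of Lemma C.1 shows that $\gamma$ is the unique optimal data schedule. ∎
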